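\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bbS}{\mathbb S}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\rmd}{\mathrm d}
\newcommand{\calL}{\mathcal L}
\newcommand{\calA}{\mathcal A}
\newcommand{\calB}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\II}{\mathrm{II}}
\newcommand{\Dh}{\Delta_{\mathrm{hor}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\supp}{supp}
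\DeclareMathOperator{\Ric}{Ric}

\title{Random Gradient Flows:\\ Synchronization and Chaos under Common Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Engel and Shalova observed that the random attractor of the Random Quadratic Form has the same structure as the set of minimizers of a quadratic form, and attributed this to the gradient structure. We examine this principle for gradient flows of white-in-time Gaussian functionals on closed manifolds. We assume that the one-point motion is Brownian and that the finitely many features of the functional trace out an embedded submanifold.

If the maximal Lyapunov exponent is negative, the principle holds without any symmetry or controllability assumption: like the set of global minimizers, the attractor is exactly one fibre of the feature map. But even the simplest landscape does not guarantee a negative exponent. In every dimension $d\ge3$ we construct convex hypersurfaces, $C^1$-close to the round sphere, on which every nonzero sample of the functional has only two critical points, while the random flow is chaotic and its attractor is infinite. For homogeneous functionals we find the exact threshold: all of them synchronize in dimension $d$ if and only if $d\le2$.
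\end{abstract}

\tableofcontents

\section{Introduction}
We consider the \emph{random gradient flow} (RGF)
\begin{equation}\label{eq:rgf}
\rmd X_t=-\sum_{i=1}^m\nabla f_i(X_t)\,\partial W^i_t
\end{equation}
on a closed connected Riemannian manifold $(M,g)$ of dimension $d\geq1$. Here $f_1,\dots,f_m$ are smooth functions, $W^1,\dots,W^m$ are independent Brownian motions, and $\partial$ denotes the Stratonovich differential. All initial conditions are driven by the same noise.

The Random Quadratic Form (RQF) of Engel and Shalova \cite{ES26} is an equation of this type on a sphere. Its trajectories cluster at two antipodal random points, and a generic quadratic form has two antipodal minimizers. For a random linear form there is one cluster \cite{Bax86} and one minimizer. Engel and Shalova propose the gradient structure as the reason for this agreement. Their proposal raises two questions. When a random gradient flow clusters, do the minimizers determine the clusters? And if the deterministic gradient flows find their global minimizers, must the random flow cluster?

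In the setting below, the answer to the first question is yes whenever the maximal Lyapunov exponent is negative. The answer to the second is no in every dimension $d\ge3$. The results are summarized in Section~\ref{sec:intro-results}.

\subsection{Gradient flow formulation}\label{sec:intro-gf}
Put $\Phi=(f_1,\dots,f_m)$ and $F_\xi(x)=\langle\xi,\Phi(x)\rangle$ for $\xi\in\R^m$. Then \eqref{eq:rgf} reads $\rmd X_t=-\nabla F_{\partial W_t}(X_t)$, so that at each instant the points descend a fresh sample of the Gaussian functional $F_\xi$, $\xi\sim\mathcal N(0,I)$.

\begin{definition}[Feature map]\label{def:feature}
A \emph{feature map} is a smooth isometric immersion $\Phi:(M,g)\to\R^m$ whose image $\hat M=\Phi(M)$ is an embedded $d$-dimensional submanifold. Then $\Phi:M\to\hat M$ is a covering with a finite number $N$ of sheets. We call the sets $\Phi^{-1}(z)$, $z\in\hat M$, its \emph{fibres}.
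\end{definition}

Throughout, an RGF is Eq.~\eqref{eq:rgf} for a feature map. The isometry condition $g=\sum_i\rmd f_i\otimes\rmd f_i$ says exactly that $X_t$ is a Brownian motion on $M$, as it is for the RQF. The image $\hat X_t=\Phi(X_t)$ solves
\begin{equation}\label{eq:proj}
\rmd\hat X_t=-P_{\hat X_t}\,\partial W_t,
\end{equation}
where $P_z$ is the orthogonal projection onto $T_z\hat M$. On $\bbS^d$, the linear model has $\Phi(x)=x$ and $N=1$, and the RQF has $\Phi(x)=xx^T/\sqrt2$ and $N=2$.

We call an RGF \emph{homogeneous} if the law of the random field $\rmd F_\xi$ is invariant under a transitive group of isometries of $M$. Both examples above are homogeneous. So are stationary Gaussian potentials on flat tori, which can be very anisotropic.

\subsection{Related work}
\paragraph{Synchronization by noise.}
If the maximal Lyapunov exponent $\Lambda$ is negative, the sample measures consist of finitely many atoms \cite{LJ87}. The known criteria for a single atom add a hypothesis on the two-point motion, such as controllability \cite{Bax91} or global stability and transitivity conditions \cite{FGS17,CGS16}. The proof in \cite{ES26} uses that the angle between two trajectories is itself a diffusion, which is a consequence of isotropy. We show that for \eqref{eq:proj} the required controllability always holds.

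\paragraph{Gradient Brownian flows.}
In stochastic differential geometry, \eqref{eq:proj} is called the gradient Brownian flow of $\hat M$. Its Lyapunov exponents were studied by Carverhill, Chappell and Elworthy \cite{CCE86,Cha86}. Their sum is always negative. Elworthy and Rosenberg \cite{ER96} relate moment stability to curvature and topology. For isotropic flows the exponents are explicit, both on $\R^d$ \cite{LJ85,BH86} and on $\bbS^d$ \cite{Rai99}. These formulas show that isotropic gradient noise can have $\Lambda>0$, but only if $d\ge5$, and on the sphere only in the presence of harmonics of degree higher than two. They leave open what happens for functionals without spurious local minima, and what happens without isotropy. We are not aware of an earlier example with $\Lambda>0$ on a convex hypersurface.

\paragraph{Stochastic transformer models.}
The RQF was introduced as a model of randomly initialized linear layers. Shalova \cite{Sha26} proved that any random bias merges its two clusters. For rotation invariant models with nonlinear layers and attention, synchronization criteria and Lyapunov thresholds are obtained in \cite{ABG26,SRAB26}.

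\subsection{Main results}\label{sec:intro-results}
By the \emph{random attractor} we mean the minimal weak point attractor, see Section~\ref{sec:rds}. Our first result describes it whenever $\Lambda\neq0$ (Proposition~\ref{prop:det} and Theorem~\ref{th:attractor}).

\begin{theorem}[Attractors and minimizers]\label{th:intro-attr}
Let $\Phi$ be a feature map with $N$ sheets. For almost every $\xi$, the global minimizers of $F_\xi$ form one fibre of $\Phi$. Moreover,
\begin{itemize}
\item if $\Lambda<0$, the random attractor is a random fibre of $\Phi$, so it has exactly $N$ points, and each trajectory almost surely approaches it exponentially fast;
\item if $\Lambda>0$, the random attractor has Hausdorff dimension at least one.
\end{itemize}
\end{theorem}

In the first case we say that the flow \emph{synchronizes}, and in the second that it is \emph{chaotic}. Our central result is that chaos occurs even when the deterministic dynamics is as simple as possible (Theorems~\ref{th:convex} and~\ref{th:same}).

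\begin{theorem}[Chaos without spurious minima]\label{th:intro-chaos}
Let $d\ge3$.
\begin{itemize}
\item Arbitrarily $C^1$-close to $\bbS^d\subset\R^{d+1}$ there is a smooth hypersurface with positive principal curvatures whose RGF is chaotic. On this hypersurface, for every $\xi\ne0$, the gradient flow of $F_\xi$ takes all points but one to the unique minimizer.
\item Every RGF in dimension $d$, including the RQF, can be made chaotic by an arbitrarily $C^1$-small perturbation that adds features and changes neither the law of the one-point motion nor the fibres.
\end{itemize}
\end{theorem}

Among homogeneous flows, dimension three is the exact threshold (Theorem~\ref{th:hom}). It is lower than the threshold five for isotropic flows.

\begin{theorem}[Critical dimension]\label{th:intro-hom}
Every homogeneous RGF in dimension $d\le2$ synchronizes. In every dimension $d\ge3$ there is a chaotic homogeneous RGF on a flat torus.
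\end{theorem}

For inhomogeneous flows on surfaces our results are partial. We prove synchronization when $\chi(M)\ge0$ and the features are Laplace eigenfunctions with a common eigenvalue, and we give a chaotic example of negative curvature. We do not decide whether every RGF on a two-dimensional sphere or torus synchronizes.

Section~\ref{sec:det} treats the deterministic flow and Section~\ref{sec:rds} collects the tools. The three theorems are proved in Sections~\ref{sec:attr}, \ref{sec:chaos} and~\ref{sec:low}. Section~\ref{sec:disc} contains the example of negative curvature and the open questions.

\section{Deterministic Gradient Flow}\label{sec:det}
We first record the elementary facts with which the random dynamics is to be compared.

\begin{proposition}[Minimizers]\label{prop:det}
Let $\Phi$ be a feature map.
\begin{enumerate}
\item[(i)] For Lebesgue almost every $\xi$, the set of global minimizers of $F_\xi$ is a fibre of $\Phi$.
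\item[(ii)] Suppose that $d\ge2$ and that $\Phi$ embeds $M$ in $\R^{d+1}$ with positive principal curvatures. Then for every $\xi\ne0$ the function $F_\xi$ has exactly two critical points, both nondegenerate. Every solution of $\dot x=-\nabla F_\xi(x)$, except the one resting at the maximizer, converges to the minimizer.
\end{enumerate}
\end{proposition}
\begin{proof}
The function $\xi\mapsto\min_{z\in\hat M}\langle\xi,z\rangle$ is concave, and each minimizing $z$ is a supergradient. So $z$ is unique wherever this function is differentiable, which proves (i). In (ii), the critical points are those with unit normal $\pm\xi/|\xi|$. There are two, since the Gauss map is a diffeomorphism, and the Hessians there are nonzero multiples of the second fundamental form. The last claim follows because $F_\xi$ strictly decreases along nonconstant solutions.
\end{proof}

\section{Background on Random Dynamical Systems}\label{sec:rds}
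\subsection{Random attractors and sample measures}
Eq.~\eqref{eq:rgf} generates a smooth random dynamical system $\varphi_t=\varphi(t,\omega,\cdot)$ over the Wiener shift $\theta_t$ \cite{Arn98}. On bounded time intervals, the $C^k$ norms of $\varphi_t$ and $\varphi_t^{-1}$ have moments of all orders \cite{Kun90,Kif88}. The normalized volume $\rho$ is the unique stationary measure. The \emph{sample measures}
\[
\mu_\omega=\lim_{t\to\infty}\varphi(t,\theta_{-t}\omega,\cdot)_*\rho
\]
exist almost surely as weak limits, depend only on the past of the noise, and satisfy $(\varphi_t)_*\mu_\omega=\mu_{\theta_t\omega}$. The set $\calA(\omega)=\supp\mu_\omega$ is the minimal weak point attractor; see \cite[Proposition 2.20]{FGS17} and \cite[Section 3.2]{ES26}. We write $(X_t,Y_t)=(\varphi_t(x),\varphi_t(y))$ for the two-point motion. By dominated convergence,
\begin{equation}\label{eq:two-point}
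\text{if }(x,y)\sim\rho\otimes\rho,\text{ then the law of }(X_t,Y_t)\text{ converges weakly to }\E[\mu_\omega\otimes\mu_\omega].
\end{equation}

\subsection{The maximal Lyapunov exponent}
The maximal Lyapunov exponent is
\[
\Lambda=\lim_{t\to\infty}\frac1t\int_M\E\log\|\mathrm D\varphi_t(x)\|\,\rmd\rho(x).
\]
It is also the almost sure limit of $t^{-1}\log\|\mathrm D\varphi_t(x)\|$ for $\rho$-almost every $x$, and it is the same for \eqref{eq:rgf} and \eqref{eq:proj}. For $\Lambda>0$ we use the following result.

\begin{theorem}[Ledrappier and Young, {\cite[Theorem B]{LY88}}]\label{th:LY}
Consider compositions of independent copies of a random diffeomorphism $\varphi$ of a closed manifold, with $\log^+\|\varphi\|_{C^2}$ and $\log^+\|\varphi^{-1}\|_{C^2}$ integrable. Let $\rho$ be an absolutely continuous ergodic stationary measure with a positive Lyapunov exponent. Then almost every sample measure has absolutely continuous conditional measures on unstable manifolds.
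\end{theorem}

To estimate $\Lambda$ we need two standard lemmas, see \cite{CCE86,ER96,Arn98}. We include short proofs because we use them without any hypoellipticity assumption. Let $A_i=\nabla^2f_i$, regarded as a symmetric endomorphism of $TM$. Let $\mathrm D_v$ denote differentiation along the fibres of $TM$, and let $\Dh$ be the horizontal Laplacian. In coordinates $(x,v)$,
\begin{equation}\label{eq:hor}
\Dh=g^{ab}(\delta_a\delta_b-\Gamma^c_{ab}\delta_c),\qquad \delta_a=\partial_{x^a}-\Gamma^c_{ab}v^b\partial_{v^c}.
\end{equation}

\begin{lemma}[Generator of the variational process]\label{lem:gen}
The process $(X_t,v_t)$, where $v_t=\mathrm D\varphi_t(x)v$, has the generator
\begin{equation}\label{eq:gen}
\calL H=\frac12\Dh H+\frac12\sum_i\mathrm D_v^2H[A_iv,A_iv]-\frac12\mathrm D_vH[\Ric v].
\end{equation}
In particular, at a unit vector $u$,
\begin{equation}\label{eq:Q}
\calL\log|v|=\frac12\Big(\sum_i|A_iu|^2-2\sum_i\langle A_iu,u\rangle^2-\Ric(u,u)\Big).
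\end{equation}
\end{lemma}
\begin{proof}
Let $V_i=\nabla f_i$. Then $2\calL=\sum_i\tilde V_i^2$, where $\tilde V_i$ has horizontal part $V_i$ and vertical part $A_iv$. Since $\Phi$ is isometric and its second fundamental form is normal,
\[
\sum_iV_i\otimes V_i=g^{-1},\qquad\sum_iV_i\otimes A_i=0.
\]
Hence the horizontal parts contribute $\Dh$, and the mixed second derivatives cancel. What remains is the second vertical derivative in \eqref{eq:gen} and the vertical vector field $\sum_i(\nabla_{V_i}A_i+A_i^2)v$. By the Ricci identity, this field equals
\[
\nabla_v\Big(\sum_iA_iV_i\Big)+\sum_iR(V_i,v)V_i=-\Ric v.\qedhere
\]
\end{proof}

We identify the unit tangent bundle $SM$ with the bundle of rays in $TM$, and functions on $SM$ with functions that are homogeneous of degree zero in $v$. We call a smooth function $H$ on $TM\setminus0$ \emph{logarithmic} if $H(x,sv)=H(x,v)+\log s$ for all $s>0$. Neither notion depends on the metric. If $H$ is logarithmic, then $\calL H$ is a function on $SM$.

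\begin{lemma}[Furstenberg--Khasminskii formula]\label{lem:FK}
Let $\nu_t$ be the law of $(X_t,v_t/|v_t|)$ started from the normalized Liouville measure on $SM$. Let $\nu$ be a weak limit point of $t^{-1}\int_0^t\nu_s\,\rmd s$ as $t\to\infty$. Then $\nu$ projects to $\rho$, and
\[
\int\calL G\,\rmd\nu=0,\qquad\int\calL H\,\rmd\nu=\Lambda
\]
for every $G\in C^\infty(SM)$ and every logarithmic $H$.
\end{lemma}
\begin{proof}
Each $\nu_t$ projects to $\rho$. It\^o's formula gives $\E H(X_t,v_t)-\E H(X_0,v_0)=\int_0^t\!\int\calL H\,\rmd\nu_s\,\rmd s$, and likewise for $G$. The functions $G$ and $H-\log|v|$ are bounded. For an invertible linear map $B$, the mean of $\log|Bu|$ over unit vectors differs from $\log\|B\|$ by at most a constant depending on $d$. Now divide by $t$ and pass to the limit.
\end{proof}

\section{Main Results}
\subsection{Random attractors}\label{sec:attr}
\begin{theorem}[Structure of the random attractor]\label{th:attractor}
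Let $\Phi$ be a feature map with $N$ sheets.
\begin{enumerate}
\item[(i)] If $\Lambda<0$, there is a random point $z(\omega)\in\hat M$, measurable with respect to the past, such that
\[
\calA(\omega)=\Phi^{-1}(z(\omega)),\qquad\mu_\omega=\frac1N\sum_{x\in\calA(\omega)}\delta_x.
\]
For each $x\in M$, almost surely $\dist(\varphi_t(x),\varphi_t(\calA(\omega)))\to0$ exponentially fast.
\item[(ii)] If $\Lambda>0$, then almost surely $\mu_\omega$ has no atoms and $\calA(\omega)$ has Hausdorff dimension at least one. For $\rho\otimes\rho$-almost every $(x,y)$ we have $\bbP(|\Phi(X_t)-\Phi(Y_t)|\to0)=0$.
\end{enumerate}
\end{theorem}

The new ingredient is the next lemma. Its proof is a pursuit argument: one point chases the other along a geodesic, and the other can never run faster. Pursuit games were applied to couplings of reflected Brownian motions in \cite{BBK13}.

\begin{lemma}[Any two points can be brought together]\label{lem:pursuit}
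Let $\hat M\subset\R^m$ be a closed connected embedded submanifold. Consider the system
\[
\dot x=P_x\xi(t),\qquad\dot y=P_y\xi(t)
\]
with a common piecewise continuous control $\xi$. For every initial pair and all $r,T>0$ there is a control for which $\dist(x(T),y(T))<r$.
\end{lemma}
\begin{proof}
There is no drift, so controls can be reparametrized and $T$ plays no role. Let $C$ be the closure of the set of reachable pairs. It is compact and is mapped into itself by every control. Let $(x,y)\in C$ minimize the Riemannian distance over $C$, and suppose that this distance is $\ell>0$. Let $\gamma:[0,\infty)\to\hat M$ be a unit speed geodesic with $\gamma(0)=x$ and $\gamma(\ell)=y$.

Starting from $(x,y)$, apply the control $\xi(t)=\gamma'(t)\in\R^m$ for $0\le t\le\ell/2$. Then $x(t)=\gamma(t)$ and $|\dot y|\le1$. The curve $\gamma|_{[\ell/2,\ell]}$ followed by $y|_{[0,\ell/2]}$ has length at most $\ell$. Its endpoints form a pair in $C$, so their distance is at least $\ell$. Hence $|\dot y|\equiv1$ and the curve is a minimizing geodesic, which gives $y(t)=\gamma(\ell+t)$. Moreover, $|P_y\xi|=|\xi|$ forces $\dot y=\xi$. Therefore
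\[
\gamma'(t+\ell)=\gamma'(t)\quad\text{in }\R^m,\qquad0\le t\le\ell/2.
\]
The pair $(\gamma(\ell/2),\gamma(3\ell/2))$ is again a minimizer in $C$. By induction, the identity holds for all $t\ge0$. Integrating it gives $\gamma(n\ell)=x+n(y-x)$ for all $n\in\mathbb N$. Since $y\ne x$, this contradicts the boundedness of $\hat M$.
\end{proof}

With this lemma, part (i) follows the scheme of \cite{Bax91}.

\begin{proof}[Proof of Theorem~\ref{th:attractor}]
In Steps 1--3 we assume $\Lambda<0$. In Steps 1 and 2 we work with the flow \eqref{eq:proj} on $\hat M$.

\emph{Step 1: contraction near the diagonal.} Choose $t_0$ so that the bounded function $U(x)=\E\log\|\mathrm D\varphi_{t_0}(x)\|$ has negative mean. By submultiplicativity and the Markov property,
\[
\E\log\|\mathrm D\varphi_{nt_0}(x)\|\le\sum_{j<n}\E\,U(\varphi_{jt_0}(x)).
\]
The one-point motion is Brownian, so the summands converge to $\int U\rmd\rho$ uniformly in $x$. Thus for some $T$ the variable $Z_x=\log\|\mathrm D\varphi_T(x)\|$ satisfies $\E Z_x\le-1$ for all $x$. For $0<\eta\le1$ we have $e^{\eta Z}\le1+\eta Z+\eta^2Z^2e^{|Z|}$. The moment bounds then give $\sup_x\E\|\mathrm D\varphi_T(x)\|^\eta<1$ for some $\eta>0$. By uniform continuity of $\mathrm D\varphi_T$ and dominated convergence, there are $r>0$ and $q<1$ such that $\E\sup_{\dist(y,x)\le r}\|\mathrm D\varphi_T(y)\|^\eta\le q$ for all $x$. Consequently
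\begin{equation}\label{eq:local}
\E\dist(X_T,Y_T)^\eta\le q\dist(x,y)^\eta\qquad\text{if }\dist(x,y)\le r.
\end{equation}

\emph{Step 2: global contraction.} The probability $\bbP(\dist(X_T,Y_T)<r/2)$ is positive for every $(x,y)$, by Lemma~\ref{lem:pursuit} and the support theorem \cite{SV72}. It is lower semicontinuous in $(x,y)$, and hence bounded below by some $p>0$. Let $V=\min(\dist,r)^\eta$. Using this bound where $\dist(x,y)>r$, and \eqref{eq:local} elsewhere, we get
\[
\E V(X_T,Y_T)\le q_1V(x,y),\qquad q_1=\max\{q,\,1-p(1-2^{-\eta})\}<1,
\]
for all $(x,y)$. We iterate this, and use the moment bound on the Lipschitz constant of the flow between multiples of $T$. This yields
\begin{equation}\label{eq:global}
\sup_{x,y}\ \E\sup_{nT\le t\le(n+1)T}\dist(X_t,Y_t)^\eta\le Cq_1^n.
\end{equation}
By the Borel--Cantelli lemma, each pair almost surely converges exponentially fast.

\emph{Step 3: identifying the attractor.} By \eqref{eq:two-point} and \eqref{eq:global}, the sample measure on $\hat M$ is a Dirac mass $\delta_{z(\omega)}$. The point $z(\omega)$ is independent of the future of the noise, so \eqref{eq:global} applies with $y=z(\omega)$.

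For $f\in C(M)$, let $\hat f\in C(\hat M)$ be its average over fibres. The flow on $M$ maps fibres bijectively onto fibres, so this averaging commutes with the flow. It also preserves the mean with respect to normalized volume. Hence $\int f\rmd\mu_\omega=\hat f(z(\omega))$, which is the stated formula. Finally, the distance in $M$ from $x$ to $\Phi^{-1}(z)$ equals the distance in $\hat M$ from $\Phi(x)$ to $z$. This proves (i).

\emph{Step 4: the case $\Lambda>0$.} Apply Theorem~\ref{th:LY} to the time-one maps. The unstable manifolds have dimension at least one, so $\mu_\omega$ vanishes on all Borel sets of Hausdorff dimension less than one. This gives the first two claims. It also shows that $\E[\mu_\omega\otimes\mu_\omega]$ does not charge the set $\{\Phi(x)=\Phi(y)\}$. For $(x,y)\sim\rho\otimes\rho$ and $\eps>0$, \eqref{eq:two-point} gives
\[
\bbP(|\Phi(X_t)-\Phi(Y_t)|\to0)\le\E[\mu_\omega\otimes\mu_\omega]\{|\Phi(x)-\Phi(y)|\le\eps\}.
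\]
The right-hand side tends to zero with $\eps$.
\end{proof}

\begin{remark}[The known examples]\label{rem:known}
On $\bbS^d$, the expression \eqref{eq:Q} is the constant $-d/2$ for the linear model and $-2$ for the RQF. For the RQF with bias, $\Phi(x)=(1+\gamma^2)^{-1/2}(xx^T/\sqrt2,\gamma x)$, it is a convex combination of the two. Counting sheets, we recover the attractors found in \cite{Bax86,ES26,Sha26}.
\end{remark}

\subsection{Chaos in dimension at least three}\label{sec:chaos}
\begin{theorem}[Chaotic convex hypersurfaces]\label{th:convex}
Let $d\ge3$ and $R>0$. Let $M\subset\R^{d+1}$ be a smooth closed connected hypersurface with positive principal curvatures. Every $C^1$ neighbourhood of the inclusion contains a smooth embedding with positive principal curvatures whose RGF, for the induced metric, has $\Lambda>R$.
\end{theorem}

If we may add features, the metric can be kept fixed.

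\begin{theorem}[Chaos with the same one-point motion]\label{th:same}
Let $\Phi$ be a feature map on $(M,g)$ with $d\ge3$, and let $\delta\in(0,1)$ and $R>0$. There is an isometric immersion $\Psi:(M,g)\to\R^{m'}$ such that $(\sqrt{1-\delta^2}\,\Phi,\ \delta\Psi)$ is a feature map on $(M,g)$ with the same fibres as $\Phi$ and with $\Lambda>R$.
\end{theorem}

Since $\Psi$ is isometric, after a translation its $C^1$ norm is bounded in terms of $(M,g)$ alone. So the perturbation is $O(\delta)$ in $C^1$. Together with Proposition~\ref{prop:det} and Theorem~\ref{th:attractor}, this gives the following.

\begin{corollary}[Perturbed RQF]
On $\bbS^d$, $d\ge3$, there are arbitrarily $C^1$-small even Gaussian perturbations of the RQF with these properties: the one-point motion is the standard Brownian motion, almost every sample of the functional has exactly two global minimizers, which are antipodal, and the random attractor is infinite.
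\end{corollary}

Both theorems rest on an inequality for Hessians of rank one. Noise with a single Hessian $kk^T$ never produces a positive exponent. The next lemma shows that it does once $k$ is spread over a narrow cone, provided that there are at least two directions transverse to the axis.

\begin{lemma}[An expanding family of directions]\label{lem:cone}
Let $d\ge3$. There are pairwise non-parallel vectors $k_1,\dots,k_J\in\Z^d\setminus0$, weights $w_j>0$ and a Euclidean norm $|\cdot|_*$ on $\R^d$ such that $H_0(v)=\log|v|_*$ satisfies
\begin{equation}\label{eq:cone}
\sum_jw_j\,(k_j\cdot v)^2\,\mathrm D^2H_0(v)[k_j,k_j]\ge4\qquad\text{for all }v\ne0.
\end{equation}
\end{lemma}
\begin{proof}
Put $n=d-1\ge2$ and $s=1/48$. Write $v=(t,z)\in\R\times\R^n$ and set
\[
|v|_*^2=\tfrac32st^2+|z|^2.
\]
Let $k=(1,\sqrt{ns}\,e)$ with $e$ uniform on $\bbS^{n-1}$, and put $I(v)=\E\,(k\cdot v)^2\mathrm D^2H_0(v)[k,k]$. The second and fourth moments of $e$ give
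\begin{align*}
I={}&(t^2+s|z|^2)\,\partial_t^2H_0+4st\,z\cdot\nabla_z\partial_tH_0+st^2\Delta_zH_0\\
&+\frac{ns^2}{n+2}\big(|z|^2\Delta_zH_0+2\nabla_z^2H_0[z,z]\big).
\end{align*}
Since $I$ is homogeneous of degree zero, we may assume that $\frac32st^2=y$ and $|z|^2=1-y$ with $y\in[0,1]$. Then
\begin{align*}
\partial_t^2H_0&=\tfrac32s(1-2y),& z\cdot\nabla_z\partial_tH_0&=-3st(1-y),\\
\Delta_zH_0&=n-2+2y,& \nabla_z^2H_0[z,z]&=(1-y)(2y-1).
\end{align*}
Substituting, we obtain
\[
I=y\Big[1+\frac23(n-2)-\frac23y-8s(1-y)\Big]+s^2(1-y)\Big[\frac32-3y+\frac{n(n-4+6y)}{n+2}\Big].
\]
The first bracket is at least $\frac13-8s=\frac16$. For $n\ge2$ we have $n(n-4)/(n+2)\ge-1$ and $6n/(n+2)\ge3$, so the second bracket is at least $\frac12$. Thus $I>0$ on the compact set $\{|v|_*=1\}$.

This strict inequality persists when the law of $k$ is replaced by a sufficiently close law on finitely many distinct rational points with first coordinate $1$. We multiply these points by a common denominator and rescale the weights to get \eqref{eq:cone}.
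\end{proof}

\paragraph{Localization.} Fix $x_0\in M$ and a chart around it in which $g(x_0)$ is the identity matrix. In this chart let
\[
\phi_j(x)=k_j\cdot x,\qquad B_jv=\rmd\phi_j(v)\,\nabla\phi_j.
\]
Using a partition of unity, choose a logarithmic function $H$ that equals $H_0(v)$ for $x$ near $x_0$. Choose a smooth function $\zeta:M\to[0,1]$, not identically zero, supported in a small neighbourhood of $x_0$. If this neighbourhood is small enough, then \eqref{eq:cone} and continuity give
\begin{equation}\label{eq:B}
\calB H:=\frac12\zeta^2\sum_jw_j\,\mathrm D_v^2H[B_jv,B_jv]\ge\zeta^2\qquad\text{on }SM.
\end{equation}
In view of Lemma~\ref{lem:FK}, it remains to find perturbations that add a large multiple of $\calB$ to the generator. We begin with the easier construction, which uses the spirals of Nash \cite{Nas54}.

\begin{proof}[Proof of Theorem~\ref{th:same}]
It suffices to construct $\Psi$ on $\hat M$ and compose with the covering, so we assume that $\Phi$ is an embedding. Choose $c>0$ so small that
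\[
g'=g-c^2\sum_jw_j\big(\zeta^2\rmd\phi_j^2+\rmd\zeta^2\big)
\]
is positive definite. By \cite{Nas56}, there is a smooth isometric embedding $\Psi_0$ of $(M,g')$ in a Euclidean space. For $\sigma>1$ let $\Psi=(\Psi_0,\Psi_1,\dots,\Psi_J)$, where
\[
\Psi_j=c\sqrt{w_j}\,\zeta\cdot\Big(\frac{\cos\sigma\phi_j}\sigma,\ \frac{\sin\sigma\phi_j}\sigma,\ \sqrt{1-\sigma^{-2}}\Big).
\]
The map $\Psi_j$ induces the form $c^2w_j(\zeta^2\rmd\phi_j^2+\rmd\zeta^2)$ for every $\sigma$. Hence $\Psi$ is isometric for $g$, and $(\sqrt{1-\delta^2}\,\Phi,\delta\Psi)$ is an isometric embedding.

The Hessians of the first two components of $\Psi_j$ are
\[
-c\sqrt{w_j}\,\sigma\zeta\cos(\sigma\phi_j)B_j+O(1)\qquad\text{and}\qquad-c\sqrt{w_j}\,\sigma\zeta\sin(\sigma\phi_j)B_j+O(1).
\]
All other Hessians are $O(1)$ as $\sigma\to\infty$. By \eqref{eq:gen}, the new generator maps $H$ to $\delta^2c^2\sigma^2\calB H+O(\sigma)$, uniformly on $SM$. Lemma~\ref{lem:FK} and \eqref{eq:B} give
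\[
\Lambda\ge\delta^2c^2\sigma^2\int\zeta^2\rmd\rho-O(\sigma),
\]
which exceeds $R$ for large $\sigma$.
\end{proof}

A convex hypersurface has only one normal direction, and its curvature must not change sign. We therefore replace the spirals by ripples whose second derivatives are slightly negative on most of a period and have tall, narrow positive peaks. Convexity restricts only the negative part, while the generator sees the mean square. The ripples are averaged by a corrector argument from homogenization theory \cite{BLP78}.

\begin{proof}[Proof of Theorem~\ref{th:convex}]
Let $\Phi$ be the inclusion, $\mathbf n$ the inner unit normal, $\II$ the second fundamental form and $S$ the shape operator. For a hypersurface, $A_i=\mathbf n_iS$, and hence $\sum_iA_i\otimes A_i=S\otimes S$.

\emph{Step 1: the ripples.} Choose $\tau>0$ and $\kappa>0$ such that
\begin{equation}\label{eq:choice}
\tau\sum_j\rmd\phi_j^2\le\frac12\II\quad\text{on }\supp\zeta,\qquad\kappa\int\zeta^2\rmd\rho>R+\sup_{SM}|\calL H|.
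\end{equation}
There are smooth $1$-periodic functions $p_j$ with
\[
p_j''\ge-\tau,\qquad\int_0^1(p_j'')^2=\kappa w_j.
\]
Indeed, we can take $p_j''=\tau(\beta_j-1)$ for a smooth probability density $\beta_j$ on $\R/\Z$, and $\int(\beta_j-1)^2$ can be given any positive value. Put
\[
u_\eps=\eps^2\zeta\sum_jp_j(\phi_j/\eps),\qquad\Phi_\eps=\Phi+u_\eps\mathbf n.
\]
From now on only $\eps$ varies, and a subscript $\eps$ marks the objects associated with $\Phi_\eps$. The derivatives of $u_\eps$ of order $l$ are $O(\eps^{2-l})$. In particular, $\Phi_\eps\to\Phi$ in $C^1$, so $\Phi_\eps$ is an embedding for small $\eps$.

\emph{Step 2: metric and curvature.} The induced metric is
\[
g_\eps=g-2u_\eps\II+u_\eps^2\langle\rmd\mathbf n,\rmd\mathbf n\rangle+\rmd u_\eps\otimes\rmd u_\eps.
\]
The first derivatives of the last term are $O(\eps)$, and its second derivatives are $O(1)$. Hence $g_\eps\to g$ in $C^1$, and $g_\eps$ is bounded in $C^2$. Since $\mathbf n_\eps=\mathbf n+O(\eps)$, we also have
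\begin{equation}\label{eq:II}
\begin{aligned}
\II_\eps&=\II+\zeta\sum_jp_j''(\phi_j/\eps)\,\rmd\phi_j^2+O(\eps),\\
S_\eps&=S+\zeta\sum_jp_j''(\phi_j/\eps)B_j+O(\eps).
\end{aligned}
\end{equation}
By \eqref{eq:choice}, $\II_\eps\ge\frac12\II+O(\eps)$. So the principal curvatures are positive for small $\eps$.

\emph{Step 3: weak limit of the generator.} The functions $y\mapsto p_j''(k_j\cdot y)$ on $\R^d/\Z^d$ have mean zero and mean square $\kappa w_j$. They are pairwise orthogonal, because the $k_j$ are pairwise non-parallel. Thus \eqref{eq:II} gives
\[
S_\eps\otimes S_\eps\ \rightharpoonup\ S\otimes S+\kappa\zeta^2\sum_jw_jB_j\otimes B_j\qquad\text{weakly-$*$ in }L^\infty.
\]
The Ricci tensor and the coefficients of \eqref{eq:hor} are affine in the second derivatives of the metric, with coefficients that depend continuously on the metric and its first derivatives. By Step 2, those of $g_\eps$ are bounded and converge weakly-$*$ to those of $g$. Outside $\supp\zeta$ nothing has changed. Writing out \eqref{eq:gen} in the chart, we conclude that
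\begin{equation}\label{eq:weak}
\calL_\eps H=\calL H+\kappa\calB H+\sum_lc_{l,\eps}(x)\,G_l(x,v).
\end{equation}
Here the sum is finite, the functions $G_l\in C^\infty(SM)$ do not depend on $\eps$, and the functions $c_{l,\eps}\in C^\infty(M)$ are uniformly bounded and tend to zero weakly-$*$.

\emph{Step 4: the oscillating terms average out.} Let $\nu_\eps$ be a measure given by Lemma~\ref{lem:FK} for $\Phi_\eps$. It projects to $\rho_\eps$, whose density with respect to $\rho$ tends to $1$ uniformly. We claim that each term $c_\eps G$ of the sum in \eqref{eq:weak} satisfies
\begin{equation}\label{eq:claim}
\int c_\eps G\,\rmd\nu_\eps\to0.
\end{equation}
Let $\psi_\eps$ be the mean-zero solution of $\Delta_g\psi_\eps=c_\eps-\int c_\eps\rmd\rho$ on $M$, and fix $p\in(d,\infty)$. The right-hand side tends to zero weakly in $L^p$. By elliptic regularity, $\psi_\eps\to0$ weakly in $W^{2,p}$, and therefore strongly in $C^1$. As $g_\eps\to g$ in $C^1$, it follows that
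\[
\Delta_{g_\eps}\psi_\eps-c_\eps\to0\qquad\text{in }L^1(\rho).
\]
The coefficients of $\calL_\eps$ are uniformly bounded, and $\psi_\eps$ depends only on $x$. Hence, uniformly on $SM$,
\[
\calL_\eps(\psi_\eps G)=\tfrac12G\,\Delta_{g_\eps}\psi_\eps+O(\|\psi_\eps\|_{C^1}).
\]
The left-hand side has integral zero with respect to $\nu_\eps$. Therefore
\[
\Big|\int c_\eps G\,\rmd\nu_\eps\Big|\le\|G\|_\infty\int|\Delta_{g_\eps}\psi_\eps-c_\eps|\,\rmd\rho_\eps+O(\|\psi_\eps\|_{C^1}),
\]
which proves \eqref{eq:claim}.

\emph{Step 5: the exponent.} Lemma~\ref{lem:FK}, together with \eqref{eq:B}, \eqref{eq:weak} and \eqref{eq:claim}, gives
\[
\Lambda_\eps=\int\calL_\eps H\,\rmd\nu_\eps\ge\kappa\int\zeta^2\rmd\rho-\sup_{SM}|\calL H|-o(1).
\]
By \eqref{eq:choice}, this exceeds $R$ for small $\eps$.
\end{proof}

\begin{remark}[Size of the perturbation]
The embeddings $\Phi_\eps$ converge in $C^{1,\beta}$ for every $\beta<1$. This cannot be improved to $C^2$. By the Gauss equation, \eqref{eq:Q} depends continuously on the first and second derivatives of $\Phi$. It equals $-d/2$ for the round sphere, so $\Lambda<0$ on a $C^2$ neighbourhood of it.
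\end{remark}

\subsection{Synchronization in dimension at most two}\label{sec:low}
\begin{theorem}[Homogeneous flows]\label{th:hom}
If $d\le2$, every homogeneous RGF has $\Lambda<0$. If $d\ge3$, there is a homogeneous RGF on a flat $d$-dimensional torus with $\Lambda>0$.
\end{theorem}

We first write out \eqref{eq:gen} for $d=2$. Passing to the orientation cover does not change $\Lambda$, so we may orient $M$. Let $u^\perp$ be the rotation of $u\in SM$ by $\pi/2$. Let $\alpha$ be the angle on the fibres of $SM$, and let a prime denote $\partial_\alpha$. Define $a,b,c:SM\to\R^m$ by
\[
a_i=\langle A_iu,u\rangle,\qquad b_i=\langle A_iu,u^\perp\rangle,\qquad c_i=\langle A_iu^\perp,u^\perp\rangle.
\]
Since the $A_i$ are symmetric,
\begin{equation}\label{eq:abc}
a'=2b,\qquad b'=c-a,\qquad c'=-2b.
\end{equation}
The mean curvature vector is $h=\frac12(a+c)=\frac12\Delta\Phi$, and the Gauss curvature is $K=a\cdot c-|b|^2$.

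Regard a tangent plane as $\mathbb C$, so that $\log v=\log|v|+\mathrm i\alpha$. The first and second derivatives of $\log v$ in the direction $A_jv$ are $a_j+\mathrm ib_j$ and $-(a_j+\mathrm ib_j)^2$. Hence, for $G\in C^\infty(SM)$,
\begin{equation}\label{eq:angle}
\begin{aligned}
\calL G&=\tfrac12\Dh G+\tfrac12|b|^2G''-(a\cdot b)G'\\
&=\tfrac12\Dh G+\tfrac12(|b|^2G')'-(b\cdot c)G',
\end{aligned}
\end{equation}
and Lemma~\ref{lem:FK} with $H=\log|v|$ becomes
\begin{equation}\label{eq:Lambda2}
\Lambda=-\frac12\int K\,\rmd\rho-\frac12\int\big(|a|^2-|b|^2\big)\,\rmd\nu.
\end{equation}
The last integrand can take both signs. We show that its integral is positive in two situations. In the first, the stationary density is the squared modulus of an explicit complex function, and the claim reduces to Wirtinger's inequality.

\begin{proposition}[Stationary potentials on the two-torus]\label{prop:torus}
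Let $\Phi$ be a feature map on a flat two-dimensional torus such that the law of $\rmd F_\xi$ is invariant under translations. Then $\Lambda<0$.
\end{proposition}
\begin{proof}
Measure $\alpha$ in a parallel frame. The scalar products of $a,b,c$ are covariances of entries of $\nabla^2F_\xi$, so they depend only on $\alpha$. We can therefore compute them at one fixed point of the torus. There
\[
b(\alpha)=b(0)\cos2\alpha+b(\pi/4)\sin2\alpha.
\]
Let $E\subset\R^m$ be the span of $b(0)$ and $b(\pi/4)$.

\emph{Step 1: the case $\dim E\le1$.} Then $|b(\alpha_0)|=0$ for some $\alpha_0$. In the parallel frame at angle $\alpha_0$, all $A_i$ are diagonal everywhere, and so is $\mathrm D\varphi_t$. By \eqref{eq:gen}, the logarithms of its diagonal entries are Brownian motions with drifts $-\frac12|a(\alpha_0)|^2$ and $-\frac12|c(\alpha_0)|^2$. Neither drift vanishes, since otherwise $\Phi$ would map a complete geodesic onto a straight line. Hence $\Lambda<0$.

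\emph{Step 2: the stationary density when $\dim E=2$.} Identify $E$ isometrically with $\mathbb C$, and let $\tilde a,\tilde c,\tilde h$ be the orthogonal projections of $a,c,h$ onto $E$. As $\alpha$ increases by $\pi$, the point $b(\alpha)$ runs once around an ellipse centred at $0$. Define
\[
\phi(\alpha)=\exp\Big(-\int_0^\alpha\frac{\tilde a}{b}\Big).
\]
By \eqref{eq:abc}, $b'=\tilde c-\tilde a$. Hence $\tilde a/b=\tilde h/b-b'/(2b)$, where $\tilde h$ does not depend on $\alpha$. We have $\int_0^\pi1/b=0$, because $b(\alpha+\pi/2)=-b(\alpha)$, and $\int_0^\pi b'/b=\pm2\pi\mathrm i$. Therefore
\begin{equation}\label{eq:anti}
\phi(\alpha+\pi)=-\phi(\alpha).
\end{equation}
Moreover, $(\phi/b)'=-(\tilde c/b)(\phi/b)$, and the real part of $\tilde c/b$ is $b\cdot c/|b|^2$. So the periodic function $p=|\phi/b|^2$ satisfies
\[
\tfrac12|b|^2p'+(b\cdot c)\,p=0.
\]
By \eqref{eq:angle}, $p$ is a stationary density for the angle. The angle is a nondegenerate diffusion on the circle, so the $\alpha$-marginal of $\nu$ is a multiple of $p\,\rmd\alpha$.

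\emph{Step 3: Wirtinger's inequality.} We have $|b|^2p=|\phi|^2$ and $|\tilde a|^2p=|\phi'|^2$. By \eqref{eq:anti}, $\phi$ has only odd Fourier modes. Hence
\begin{equation}\label{eq:wirt}
\int_0^{2\pi}\big(|a|^2-|b|^2\big)p\,\rmd\alpha\ \ge\ \int_0^{2\pi}\big(|\phi'|^2-|\phi|^2\big)\rmd\alpha\ \ge\ 0.
\end{equation}
Since $K=0$, \eqref{eq:Lambda2} gives $\Lambda\le0$.

\emph{Step 4: strictness.} Suppose that $\Lambda=0$. Then both inequalities in \eqref{eq:wirt} are equalities, so $a=\tilde a$ and $\phi''=-\phi$. Also $c=a+b'=\tilde c$. Differentiating $b\phi'+a\phi=0$ and using \eqref{eq:abc}, we get $c\phi'+b\phi=0$. Thus $r=a/b=-\phi'/\phi$ satisfies $cr=b$, and
\[
0=K=\operatorname{Re}(a\bar c)-|b|^2=|b|^2\big(\operatorname{Re}(r/\bar r)-1\big).
\]
So $r$ is real for every $\alpha$. Then $\phi>0$, which contradicts \eqref{eq:anti}.
\end{proof}

The second situation does not require homogeneity. Here we use the entropy of the projective process, in the spirit of \cite{Bax89,BBP22}, where it serves to bound $\Lambda$ from below.

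\begin{proposition}[A Gauss--Bonnet bound]\label{prop:GB}
Let $d=2$ and suppose that $|a|=|c|$ on $SM$. Then
\begin{equation}\label{eq:GB}
\Lambda\le-\frac{\pi\chi(M)}{\vol(M)}-\frac12\int|h|^2\rmd\rho.
\end{equation}
In particular, $\Lambda<0$ if also $\chi(M)\ge0$. The hypothesis $|a|=|c|$ holds if $\Delta f_i=-\lambda f_i$ for all $i$ with a common $\lambda>0$, and then $|h|^2=\lambda/2$.
\end{proposition}
\begin{proof}
The density $p_t$ of $\nu_t$ with respect to the normalized Liouville measure is the expected Jacobian of the inverse flow on $SM$. It is therefore smooth and positive. The operator $\Dh$ is a symmetric diffusion operator for the Liouville measure. Integrating \eqref{eq:angle} by parts and dropping two nonpositive terms, we get
\[
\frac{\rmd}{\rmd t}\int p_t\log p_t=\int p_t\,\calL\log p_t\le-\int(b\cdot c)\,p_t'=\int(b\cdot c)'\,p_t.
\]
The entropy is nonnegative and vanishes at $t=0$. Averaging in time gives $\int(b\cdot c)'\rmd\nu\ge0$. If $|a|=|c|$, then $2|h|^2=|a|^2+a\cdot c$, and \eqref{eq:abc} yields
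\begin{equation}\label{eq:bc}
(b\cdot c)'=|c|^2-a\cdot c-2|b|^2=2\big(|a|^2-|b|^2-|h|^2\big).
\end{equation}
Now \eqref{eq:GB} follows from \eqref{eq:Lambda2} and the Gauss--Bonnet theorem. The vector $h$ does not vanish identically, since harmonic functions on $M$ are constant.

If $\Delta\Phi=-\lambda\Phi$, then $\Phi=-2h/\lambda$ is normal. Differentiating $\langle\Phi,\rmd\Phi\rangle=0$ gives $\Phi\cdot a=\Phi\cdot c=-1$. Hence $h\cdot a=h\cdot c=\lambda/2$. It follows that $|h|^2=\lambda/2$ and $|a|^2-|c|^2=2h\cdot(a-c)=0$.
\end{proof}

On $\bbS^2$, the bound \eqref{eq:GB} is attained by both the linear model ($\lambda=2$, $\Lambda=-1$) and the RQF ($\lambda=6$, $\Lambda=-2$).

\begin{proof}[Proof of Theorem~\ref{th:hom}]
If $d=1$, then \eqref{eq:Q} gives $\Lambda=-\frac12\int\sum_iA_i^2\,\rmd\rho$. This is negative, since a closed curve is not straight.

Let $d=2$. The isometries preserving the law of $\rmd F_\xi$ form a compact Lie group acting transitively. So $K$ is constant, and the Killing fields of this group span every tangent plane. By Bochner's theorem $K\ge0$, and for $K=0$ these fields are parallel. In that case $M$ is a flat torus, the group contains the translations, and Proposition~\ref{prop:torus} applies. If $K>0$, then $M$ is a round sphere or projective plane. As $SO(3)$ has no two-dimensional Lie subgroup, the group contains $SO(3)$ and acts transitively on $SM$. Then $|a|$ is constant, so $|a|=|c|$, and Proposition~\ref{prop:GB} applies.

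Let $d\ge3$. On $\R^d/2\pi\Z^d$ take the features $\cos x_l$ and $\sin x_l$ for $1\le l\le d$, together with
\[
\frac{\delta\sqrt{w_j}}\sigma\cos(\sigma k_j\cdot x),\qquad\frac{\delta\sqrt{w_j}}\sigma\sin(\sigma k_j\cdot x),\qquad1\le j\le J,
\]
where $\sigma\in\mathbb N$ and $k_j,w_j$ are as in Lemma~\ref{lem:cone}. They define an embedding and a stationary functional. The induced metric is the constant matrix $g=I+\delta^2\sum_jw_jk_jk_j^T$. Fix $\delta>0$ so small that \eqref{eq:B} holds with $\zeta\equiv1$, $H=H_0$ and $B_j=g^{-1}k_jk_j^T$. Then $\calL H_0=\delta^2\sigma^2\calB H_0+O(1)$ as $\sigma\to\infty$. By Lemma~\ref{lem:FK}, $\Lambda>0$ for large $\sigma$.
\end{proof}

\section{Discussion and Future Work}\label{sec:disc}
\subsection{Surfaces of negative curvature}
The condition $\chi(M)\ge0$ in Proposition~\ref{prop:GB} points to a real obstruction: Theorem~\ref{th:hom} does not extend to all RGFs on surfaces.

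\begin{proposition}[A chaotic surface]
There is a closed surface of negative curvature with a feature map for which $\Lambda>0$.
\end{proposition}
\begin{proof}
The number $1/4$ lies in the $L^2$ spectrum of $-\Delta$ on radial functions on the hyperbolic plane. An approximate eigenfunction gives a smooth, compactly supported radial function $\psi$ with $\|\nabla\psi\|_{L^2}^2=2$ and $\|\Delta\psi\|_{L^2}^2<4$. Let $M$ be a closed hyperbolic surface whose injectivity radius exceeds four times the radius of the support of $\psi$. Such surfaces exist because surface groups are residually finite.

Define $\Phi:M\to L^2(M)$ by $\Phi(x)=\psi(\dist(x,\cdot))$. It is injective, since a nonzero compactly supported radial function has a unique centre. By rotational symmetry, $|\rmd\Phi(u)|^2=\frac12\|\nabla\psi\|^2_{L^2}=1$ for unit vectors $u$, and the scalar products of $a,b,c$ are constant on $SM$. Hence $|a|=|c|$, and \eqref{eq:bc} gives $|a|^2-|b|^2=|h|^2=\frac14\|\Delta\psi\|_{L^2}^2<1$. Since $K=-1$,
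\[
|b|^2-|a|^2-K=1-|h|^2>0\qquad\text{on }SM.
\]
The left-hand side equals $2|b|^2-|a|^2-a\cdot c$, which depends continuously on the first two derivatives of $\Phi$. The projections of $\Phi$ onto an exhausting sequence of finite-dimensional subspaces converge to $\Phi$ in $C^2$. So one of them is an embedding of negative curvature for which this expression is still positive. By \eqref{eq:Lambda2}, it has $\Lambda>0$.
\end{proof}

\subsection{Open questions}
We conjecture that the last integral in \eqref{eq:Lambda2} is positive for every feature map on a surface, that is,
\[
\Lambda<-\frac{\pi\chi(M)}{\vol(M)}.
\]
We have proved this only under the hypotheses of Propositions~\ref{prop:torus} and~\ref{prop:GB}. The conjecture would imply that every RGF on a two-dimensional sphere or torus synchronizes, and that the restriction $d\ge3$ in Theorem~\ref{th:convex} is necessary.

Theorem~\ref{th:attractor} leaves out the case $\Lambda=0$. For isotropic flows, \cite{CGS16} treats this case through the distance process. It is natural to ask whether the random attractor of a general RGF with $\Lambda=0$ is still a fibre of the feature map.

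\end{document}
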